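# Convergence from Ambiguous Examples: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bouthinon, Soldano and Ventos state that the Version Space of $k$-term-$k$-DNF formulas converges on i.i.d. ambiguous examples, provided that any $k$ values of a valid instance have positive probability of being known in an example with the same label. This note proves their theorem in full, using one counting step and one chain of equalities, and obtains an explicit sample bound. Their companion statement about the greedy algorithm LE$_a$ is false for the algorithm as printed. It is proved here for a backtracking variant and $k$-term-$k$-DNF targets. LE$_a$ itself is shown to converge when every valid instance has positive probability of being seen in full.

**Keywords:** Propositional concept learning, Missing values, Version Space, Certificates.

## 1 Introduction

The Version Space of a learning problem is the set of hypotheses that agree with the data (Mitchell, 1982). Building on Hirsh (1994), Bouthinon, Soldano & Ventos (2009), hereafter BSV, study it for *ambiguous* examples. Such an example is a labelled set of possibilities, one of which is the true instance. A hypothesis survives if it gives the right label to at least one possibility.

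The convergence theorem of BSV, their Proposition 6, says that this weak test identifies a $k$-term-$k$-DNF, even if no instance is ever seen in full. It assumes only that examples are i.i.d. and that any $k$ values of a valid instance can be observed together with its label.

As an illustration, suppose that a hypothesis calls a mushroom toxic when it is *spotted and ringed* or *white and tall*. Take a toxic mushroom that is unspotted and short. The hypothesis errs on it, and these two values alone are responsible. So any toxic mushroom recorded as unspotted and short refutes the hypothesis, however incomplete the rest of its record.

The proof below waits until all such short records have appeared. This is a single event, which mentions no hypothesis. Once it occurs, each surviving hypothesis $H$ and each valid instance $x$ satisfy

$$H(x)=H(y)=c(x),$$

where $c$ is the target and $y$ is a possibility of a suitable example. The proof is in Section 4.1 and uses only the definitions of Section 2.

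The other results concern Proposition 7 of BSV, which says that LE$_a$ always returns a member of the Version Space and therefore converges. Section 5 refutes both assertions. Sections 3 and 4.2 prove corrected versions.

## 2 Compatibility and saturated samples

Let $U\subseteq\{0,1\}^n$ be the nonempty set of valid instances, and let $c:U\to\{0,1\}$ be the target. A *term* is a conjunction of literals. A *$k$-term-$k$-DNF* is a disjunction of at most $k$ terms, each having at most $k$ literals. A *$k$-part* of $x$ is a term of at most $k$ literals that is true on $x$.

An *ambiguous example* is a pair $(e,\ell)$, where the set of *possibilities* $e\subseteq\{0,1\}^n$ contains a *hidden instance* $x\in U$ with $c(x)=\ell$. The other possibilities need not be valid, so the learner need not know $U$. A term is *known* in $e$ if it is true on every possibility. For instance, if $e$ consists of completions of a record with missing values, then any conjunction of recorded values is known in $e$.

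**Definition 1 (compatibility)**
*A hypothesis $H$ is compatible with $(e,\ell)$ if $H(y)=\ell$ for some $y\in e$. The Version Space $VS_k(E)$ is the set of $k$-term-$k$-DNFs compatible with every example of the sample $E$.*

The cases $\ell=1$ and $\ell=0$ are the relations *compatible*$^+$ and *compatible*$^-$ of BSV.

**Definition 2 (saturation)**
*A $k$-clue is a pair $(t,c(x))$, where $x\in U$ and $t$ is a $k$-part of $x$. An example shows this clue if its label is $c(x)$ and $t$ is known in it. A sample is $k$-saturated if every $k$-clue is shown by one of its examples.*

Let $E_m$ denote the first $m$ examples of a random sequence. The assumption of BSV reads:

> **(A$_k$)** The examples are i.i.d., and each $k$-clue is shown with positive probability.

For $k\le n$ it makes no difference whether parts have exactly or at most $k$ literals, since a shorter part extends to one of length $k$.

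## 3 Learning DNF by covering

### 3.1 The algorithm LE$_a$

LE$_a$ builds a DNF in *rounds*, until no positive example remains. A round starts by choosing any remaining positive example as the *seed*. Call a term *admissible* if it is true on some possibility of the seed and false on some remaining possibility of each negative example. The round then does three things:

1. It adds an admissible term to the DNF.
2. It removes the positive examples compatible with that term.
3. It deletes, from each negative example, the possibilities satisfying that term.

The term is sought by a beam search of width $W\ge1$, whose details matter only in Section 5. Let $P$ and $N$ count the remaining positive examples and the negative examples. Suppose a term is compatible with $p$ of the former and $r$ of the latter. Its score is $p\ge1$ if it is admissible, and $(p+r)/(P+N)<1$ otherwise.

The search starts from the empty term, which is the first incumbent and has score $P/(P+N)$. Each level extends the terms of the beam by one literal, in all ways compatible with the seed, and keeps the $W$ best. The best of these replaces the incumbent if its score is strictly higher. Admissible terms then leave the beam. The search stops when the incumbent scores $P$ or the beam is empty.

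If the final incumbent is not admissible, LE$_a$ tries the complete terms describing the possibilities of the seed. If none of these is admissible either, it fails.

**Proposition 1**
*Any sequence of rounds that removes all positive examples yields a DNF compatible with the original sample.*

*Proof.* A positive example is removed only when an added term is true on one of its possibilities. By admissibility, each negative example keeps a possibility after every round. A possibility kept to the end falsifies all added terms. ∎

### 3.2 A backtracking variant

Let LE$_a^k$ perform the same rounds, but try in turn every admissible term of at most $k$ literals. It abandons a branch if positive examples remain after $k$ rounds or if no term is left to try, and it undoes removals and deletions when it backtracks. It returns the first DNF that removes all positive examples. The search tree is finite.

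**Proposition 2**
*If $c$ is represented by a $k$-term-$k$-DNF, then LE$_a^k$ returns a member of $VS_k(E)$ on every finite sample $E$ of ambiguous examples of $c$.*

*Proof.* By Proposition 1, it suffices to exhibit a successful branch. In each round, choose a term of $c$ that is true on the hidden instance of the seed. Terms of $c$ are false on the hidden instances of negative examples. These instances are therefore never deleted, and each choice is admissible. No term is chosen twice, since its first use would have removed the later seed. So the branch succeeds within $k$ rounds. ∎

## 4 Convergence

### 4.1 The Version Space

The following statement contains Proposition 6 of BSV.

**Proposition 3 (main theorem)**
*Assume (A$_k$), and let $q>0$ be the least probability with which a $k$-clue is shown. Almost surely, for all sufficiently large $m$,*

$$VS_k(E_m)=\{\,k\text{-term-}k\text{-DNFs }H : H=c\text{ on }U\,\}.$$

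*This equality holds for all $m\ge M$ with probability at least $1-2(2n+1)^k(1-q)^M$. In particular, if $c$ is a $k$-term-$k$-DNF, the limit is a nonempty set of hypotheses, all equivalent on $U$.*

*Proof.* There are at most $2(2n+1)^k$ clues, and $E_M$ misses each with probability at most $(1-q)^M$. So $E_M$, and with it every later sample, is $k$-saturated with at least the stated probability, which tends to $1$. It remains to prove the equality for a $k$-saturated sample $E$.

A hypothesis equal to $c$ on $U$ is compatible with each example through its hidden instance.

Conversely, let $H\in VS_k(E)$ and $x\in U$. Some $k$-part $t$ of $x$ forces the value of $H$. Indeed, if $H(x)=1$, take a term of $H$ that is true on $x$. If $H(x)=0$, choose in each term a literal false on $x$, and take the conjunction of their negations. By saturation, $t$ is known in some example with label $c(x)$. By compatibility, that example has a possibility $y$ with $H(y)=c(x)$. Both $x$ and $y$ satisfy $t$, so

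$$H(x)=H(y)=c(x).\qquad∎$$

**Sample size.** Confidence $1-\delta$ is reached once

$$M\ \ge\ \frac1q\Big(k\ln(2n+1)+\ln\frac2\delta\Big).$$

For example, let $c$ be a $k$-term-$k$-DNF, let instances be uniform on $\{0,1\}^n$, and let each value be blocked independently with probability $\beta<1$. Given a $k$-part $t$ of $x$, take a $k$-part $t'$ of $x$ that forces $c$. A drawn instance satisfies $t\wedge t'$ with probability at least $4^{-k}$, and $t$ escapes blocking with probability at least $(1-\beta)^k$. Hence $q\ge((1-\beta)/4)^k$. For fixed $k$, $\beta$ and $\delta$, exact identification thus needs only $O(\log n)$ examples.

**The forcing step is necessary.** The proof uses only one property of $H$: at each valid instance, some $k$-part forces its value. If arbitrary targets are allowed, as in Proposition 3, no weaker property suffices. Suppose that no $k$-part of some $x\in U$ forces $H$, and let $c$ differ from $H$ exactly at $x$. Draw instances uniformly from $U$. Hide $x$ among all models of a uniformly chosen $k$-part of $x$, and show other instances in full. Then (A$_k$) holds, yet the wrong hypothesis $H$ is compatible with every example.

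### 4.2 The algorithms

**Proposition 4**
*Each of the following conclusions holds almost surely for all sufficiently large $m$.*

1. *Under (A$_k$), if LE$_a$ succeeds on $E_m$ and its output is a $k$-term-$k$-DNF, this output equals $c$ on $U$.*
2. *Under (A$_k$), if $c$ is a $k$-term-$k$-DNF, then LE$_a^k$ succeeds on $E_m$ and its output equals $c$ on $U$.*
3. *Under (A$_n$), for any target $c$, LE$_a$ succeeds on $E_m$ and its output equals $c$ on $U$.*

*Proof.* Parts 1 and 2 follow from Proposition 3, combined with Propositions 1 and 2 respectively.

For part 3, the sample is eventually $n$-saturated, so it contains $(\{x\},c(x))$ for every $x\in U$. Every added term is then false on all negative instances of $U$, and no hidden instance of a negative example is ever deleted. In each round, the complete term describing the hidden instance of the seed is therefore admissible, so LE$_a$ does not fail. It halts because each round removes the seed. By Proposition 1 its output is compatible with every $(\{x\},c(x))$, and so equals $c$ on $U$. ∎

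Part 3 covers independent blocking with any probability $\beta<1$, provided every valid instance has positive probability of being drawn.

## 5 Counterexamples

Both problems use the 2-term-2-DNF target $c=(a\wedge b)\vee(\neg a\wedge\neg b)$. No example has more than one missing value.

### 5.1 LE$_a$ may fail although a solution exists

Write instances as bit strings $ab$ and consider this sample:

| Label | Possibilities | Hidden instance |
|---|---|---|
| 1 | $\{11,10\}$ | $11$ |
| 1 | $\{00\}$ | $00$ |
| 0 | $\{10,00\}$ | $10$ |
| 0 | $\{01\}$ | $01$ |

Take the first example as the seed. The first level consists of $a$, $b$ and $\neg b$. Only $a$ is admissible, and it scores $1$. The longer candidates, $a\wedge b$ and $a\wedge\neg b$, score no more. So LE$_a$ adds $a$, whatever the beam width, and deletes $10$ from the third example.

Now $\{00\}$ is both a positive and a negative example. No term is admissible and LE$_a$ fails, although $c$ belongs to the Version Space.

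### 5.2 LE$_a$ may converge to a wrong concept

**Proposition 5**
*There is a problem on five atoms, with a 2-term-2-DNF target and satisfying (A$_2$), on which LE$_a$ almost surely returns the same wrong hypothesis for all sufficiently large samples. This holds for every beam width, choice of seed and tie-breaking rule.*

*Proof.* Write instances as $a\,b\,d_1d_2d_3$. Let $U$ consist of the positive instances $u=11111$ and $v=00111$, each drawn with probability $2/5$, and the sixteen negative instances with $a\ne b$, each drawn with probability $1/80$. Show positive instances in full. In a negative instance, block one of $d_1,d_2,d_3$, chosen uniformly. Every 2-part omits some $d_i$, so (A$_2$) holds.

Almost surely, every large enough sample is 2-saturated and, by the strong law of large numbers, contains more than $N$ copies of each of $u$ and $v$. Fix such a sample. Negating both $a$ and $b$ exchanges $u$ and $v$, so the first seed may be taken to be $u$. The candidates are then conjunctions of atoms among $a,b,d_1,d_2,d_3$. Call a candidate a *$d$-term* if it contains neither $a$ nor $b$. Three facts determine the search.

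- No candidate of at most two literals is admissible, except $a\wedge b$. Any other is a 2-part of $10111$ or $01111$, and so is known in some negative example.
- A $d$-term has $p=P$, so it scores at least $P/(P+N)$. Any other candidate is false on $v$ and has $p<P-N$. It therefore scores less than $P$, and less than $P/(P+N)$ if it is not admissible.
- The term $d_1\wedge d_2\wedge d_3$ is admissible, since the blocked value of each negative example may be $0$. It is thus the only candidate scoring $P$.

At the first level, $d_1,d_2,d_3$ rank above $a$ and $b$. At the second level, only $a\wedge b$ can rank above the $d$-terms. It is generated only if $a$ or $b$ was kept, which requires $W\ge4$. So for every $W$, some $d_i\wedge d_j$ is kept and, not being admissible, is extended.

At the third level, $d_1\wedge d_2\wedge d_3$ is generated and selected. It removes all positive examples, so it is the output of LE$_a$. It is true on the negative instance $10111$. ∎

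This output is compatible with the whole sample, but its term has three literals. That is the gap between Propositions 6 and 7 of BSV: the former concerns $k$-term-$k$-DNFs, and LE$_a$ need not stay in that class.

## 6 Related work

The setting, the assumption (A$_k$), the qualitative convergence theorem and LE$_a$ are due to BSV. Ambiguous examples appear earlier in Bouthinon & Soldano (1998), and blocking processes in Schuurmans & Greiner (1997).

BSV defer their proofs to a separate annex. I did not have access to it, so I cannot certify that the proof above is simpler than theirs. The form of their assumption suggests that they also used the forcing step, and I claim no priority for it. That step is the standard notion of a *certificate* (Buhrman & de Wolf, 2002). Choosing one literal from each term is also how Pitt & Valiant (1988) rewrite a $k$-term DNF as a $k$-CNF.

The closest general result I know is due to Michael (2007, 2010); see also Juba (2019). He shows that consistency with masked examples ensures accuracy when masking does not conceal errors too often. Following that route here means bounding the probability of refuting each wrong hypothesis, and then taking a union bound over hypotheses, as in Blumer *et al.* (1987). Section 4.1 needs neither step, because its only random event concerns the clues. This also gives $k\log n$ in the sample bound, where directly counting hypotheses gives $k^2\log n$. The idea of waiting for a fixed finite set of observations that determines the target is familiar from characteristic samples (Gold, 1978) and teaching sets (Goldman & Kearns, 1995).

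Ben-David & Dichterman (1998) also study learning when only $k$ attributes are visible, but in their model the learner chooses which attributes to see.

## 7 Perspectives and Conclusion

Under (A$_k$), the Version Space of $k$-term-$k$-DNFs converges for two reasons: all clues eventually appear, and each value of a hypothesis is forced by $k$ literals. The same proof applies to any hypotheses with this forcing property, such as decision trees of depth at most $k$.

An algorithm inherits the guarantee if it returns a compatible hypothesis from such a class. Backtracking ensures this for $k$-term-$k$-DNF targets, whereas the greedy search of LE$_a$ does not. It would be useful to find natural conditions, weaker than (A$_n$), under which the unmodified algorithm converges.
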